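# Horizon-Free Bias Reduction by Moment Calibration in Infinite Horizon Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation over a long horizon is difficult because small one-step errors compound. The doubly robust estimator of Tang et al. (2019) reduces the bias to the product of a value error and a density error, but both factors can grow with the horizon $H$. We determine how much information is needed to stop this growth. Suppose a model of an $n$-state chain has relative error $\delta$ in each transition probability, and matches $k$ well-chosen moments of the next state at every state. We prove that the worst-case amplification of $\delta$, over all rewards and initial distributions, is $\min\{\sqrt H,\,n^{1/(k+1)}\}$ up to logarithmic factors, and that no choice of moments does better. Thus $\log_2 n$ moments per state remove the horizon from the bias for *every* chain, and the doubly robust bias becomes $\delta^2\,\mathrm{polylog}(n)$. As an application, we evaluate any policy to high accuracy with $\mathrm{polylog}(nH)$ applications of the Bellman operator alone, or of its adjoint alone, and almost-linear further work.

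## 1 Introduction

Off-policy evaluation asks for the long-run reward of a target policy, given transitions generated by another policy. Its central obstacle is the *curse of horizon* (Liu et al., 2018): a discrepancy that is harmless over one step can be decisive over $H=1/(1-\gamma)$ steps.

Two objects summarize the long run, the value function and the state density. Tang et al. (2019) combine estimates of both into an estimator whose bias is the product of their errors. They identify it with the Lagrangian of policy evaluation, and propose using this duality to obtain better value and density estimates. The horizon reappears at that step. If the estimates come from a model with relative error $\delta$, the normalized error of each can be of order $\delta\sqrt H$. If they come from fixed point iteration, each takes order $H$ sweeps.

For one known reward, the compounding is cancelled by making the model predict the true value function correctly, but this presupposes the answer. Doing it for all rewards imposes $n$ constraints per state, which determine the whole model. The question is whether far fewer constraints can serve all rewards at once.

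In this paper we answer this question sharply. With $k$ constraints per state, the amplification is at most $n^{1/(k+1)}\,\mathrm{polylog}(n)$, whatever the horizon (Theorem 1). The exponent is optimal for every $k$ (Theorem 2). No mixing, reversibility or geometry is assumed. The constraints can also be generated from $O(\log^2 n)$ random rewards, drawn without knowledge of the chain (Theorem 3).

Technically, these results rest on a property of all Markov chains. Around each state, any collection of value functions is essentially $O(\log n)$-dimensional, and the remainder does not accumulate over time (Theorem 4). Making this property constructive gives an evaluation algorithm that needs only polylogarithmically many applications of a single operator (Theorem 5).

## 2 Background

**Infinite Horizon Policy Evaluation.** Let the state space $\mathcal S$ have $n\ge2$ elements. The target policy induces a stochastic matrix $P$ and a reward vector $r$. Fix $\gamma\in(0,1)$ and an initial distribution $\mu_0$. Distributions are row vectors. With $G=(I-\gamma P)^{-1}$, the value function, state density and normalized reward are
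$$V=Gr,\qquad d=(1-\gamma)\mu_0G,\qquad R=(1-\gamma)\mu_0V=d\,r .$$
We write $\|\cdot\|$ for the Euclidean norm, $M_s$ for row $s$ of a matrix $M$, $\|M\|_\infty$ for its largest absolute row sum, and $D_u=\mathrm{diag}(u)$. Inequalities between vectors are entrywise.

**Doubly Robust Estimation.** Let $\hat V$ be a value estimate, and let $\hat d$ be the behavior density multiplied by an estimated density ratio. With infinite data, the estimator of Tang et al. (2019) and its bias are
$$R_{\rm DR}=(1-\gamma)\mu_0\hat V+\hat d\,(r+\gamma P\hat V-\hat V),\qquad R_{\rm DR}-R=(d-\hat d)(\hat V-r-\gamma P\hat V). \tag{1}$$

**Models and Calibration.** A model is a stochastic matrix $\hat P$. From now on $\hat V,\hat d,\hat R$ denote its value function, density and normalized reward. The model is *$\delta$-accurate* if
$$|\hat P(s,j)-P(s,j)|\le\delta P(s,j)\quad\text{for all }s,j .$$
For example, the chain of another policy is $\delta$-accurate when its action probabilities are within a factor $1\pm\delta$ of the target's.

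A *$k$-test* assigns to each state $s$ functions $g_{s,1},\dots,g_{s,k}$ on $\mathcal S$. The model is *calibrated* if $\hat P_sg_{s,i}=P_sg_{s,i}$ for all $s,i$.

Knowing these $k$ numbers per state suffices to calibrate any $\delta$-accurate model with $\delta\le1/2$. Choose any calibrated model between $\hat P/(1+\delta)$ and $\hat P/(1-\delta)$. One exists, namely $P$, and every choice is $4\delta$-accurate.

**Backups.** A *value backup* computes $V\mapsto PV$. A *density backup* computes the adjoint map $\rho\mapsto\rho P$. We treat backups as exact, use real arithmetic, and charge polynomial time for the singular value decomposition of a small matrix.

## 3 Calibrated Doubly Robust Estimator

**Horizon-Free Bias Reduction.** Our main theorem bounds the bias by a quantity that does not involve $\gamma$.

**Theorem 1 (Horizon-Free Bias).** *For every $k\ge0$ there is $K=O(n^{1/(k+1)}\log^{7/2}n)$, with an absolute implied constant, such that every $P$ and $\gamma$ admit a $k$-test with the following property. For every calibrated $\delta$-accurate model, every $\mu_0$, and every $r$ with $\|r\|_\infty\le1$:*

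*I) $|\hat R-R|\le\delta\min\{K,\sqrt{2H}\}$.*

*II) If $K\delta\le2$, then $|R_{\rm DR}-R|\le K^2\delta^2/2$.*

The test is fixed before the model, the reward and the initial distribution. Part I therefore also bounds $\|\hat d-d\|_1$ and $(1-\gamma)\|\hat V-V\|_\infty$. Up to logarithms, one moment lowers $K$ from $n$ to $\sqrt n$, and two lower it to $n^{1/3}$. With $\lceil\log_2n\rceil$ moments, $K$ is polylogarithmic.

**Optimality.** Both terms of the minimum are necessary.

**Theorem 2 (Matching Lower Bound).** *Suppose $L=\lfloor\min\{\sqrt H,n^{1/(k+1)}\}\rfloor\ge4$. There are $P$ and $\mu_0$ such that, for every $k$-test and all sufficiently small $\delta$, some calibrated $\delta$-accurate model and some reward with $\|r\|_\infty\le1$ satisfy*
$$|\hat R-R|\ge\frac{L\,\delta}{12(k+1)^{3/2}} .$$

Here $k+1\le\log_2n$, so Theorems 1 and 2 agree up to powers of $\log n$. In particular, a polylogarithmic amplification at all horizons requires $k=\Omega(\log n/\log\log n)$.

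**Calibration by Random Rewards.** The test in Theorem 1 depends on $P$. With slightly more constraints, it can be generated from rewards that do not.

**Theorem 3 (Random Rewards).** *Let $C$ be an $n\times m$ matrix of independent standard Cauchy variables, for a suitable $m=O(\log^2n)$. Take as rewards its $m$ columns and the function $c(s)=\|C_s\|_1$. For each $P,\gamma,\mu_0$, the following holds with probability at least $0.9$. Every $\delta$-accurate model with $\delta\le1/2$ that has the correct value function for these $m+1$ rewards satisfies*
$$\|\hat d-d\|_1=O(\delta\log^{7/2}n).$$

The model may be chosen adversarially after the rewards are drawn. It has up to $n^2$ parameters and is subject to only $O(n\log^2n)$ equations.

## 4 Calibration and Lagrangian Duality

The upper bounds come from the following structure theorem. Think of $F$ as a collection of $m$ value functions, and of $A$ as $\gamma P$.

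**Theorem 4 (Local Dimension).** *Let $F:\mathcal S\to\mathbb R^m$ and $k\ge0$. There are subspaces $W_s\subseteq\mathbb R^m$ of dimension at most $k$, depending only on $F$ and $k$, with the following property. For any nonnegative matrix $A$ with row sums below one, put $G=(I-A)^{-1}$ and*
$$\mathrm{res}(s)=\sum_jA(s,j)\,\mathrm{dist}\big(F(j)-F(s),W_s\big),\qquad b(s)=\|F(s)-(AF)(s)\| .$$
*Then*
$$G\,\mathrm{res}\le K_0\,Gb,\qquad K_0=6(2n+2)^{1/(k+1)}\sqrt{2\ln(n+1)} . \tag{2}$$

Here $b(s)$ is the size of the vector of rewards at $s$. The total distance travelled by $F$ along a trajectory can exceed the total reward by a factor $\sqrt H$, as it does for a random walk. The theorem confines this excess to $O(\log n)$ directions per state. Neither $m$ nor $H$ appears in $K_0$.

The proof uses duality twice. First, $G\,\mathrm{res}$ is itself a value function. By the linear program behind the Lagrangian (1), any $U$ with $U\ge\mathrm{res}+AU$ bounds it from above. Second, we build $U$ from the Lagrange multipliers of an optimal transport problem between a Gaussian and the points $F(s)$. These multipliers define a convex function whose subdifferential at each point has Gaussian measure at least $1/(n+1)$. A set that large can be thin in only a few directions, and those directions form $W_s$.

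## 5 Evaluation from a Single Operator

Value iteration needs order $H\log(1/\varepsilon)$ backups. A sparse calibrated model can be learned from far fewer, and then used in their place.

**Theorem 5 (Either Operator Suffices).** *There is a randomized algorithm that accesses $P$ only through value backups and has the following guarantee with probability at least $2/3$. After $\mathrm{polylog}(nH)$ preprocessing backups, for any $r$ and $\varepsilon\in(0,1/2)$, it uses $O(\log(nH/\varepsilon))$ further backups to find $V'$ with*
$$\|V'-r-\gamma PV'\|_\infty\le\varepsilon\|r\|_\infty .$$
*With density backups only, the same bounds hold for finding $d'$ with $\|d'-d\|_1\le\varepsilon$, for any $\mu_0$. In both cases the remaining work is $n^{1+o(1)}\mathrm{polylog}(H/\varepsilon)$ operations in expectation.*

Either output gives $R$ to within $\varepsilon\|r\|_\infty$. The matrix $P$ may be dense, with arbitrary real entries. Hence any chain with an almost-linear time backup, such as one computed by fast Fourier transforms, can be evaluated in time $n^{1+o(1)}\mathrm{polylog}(H/\varepsilon)$.

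**Proposed Algorithm.** We double the horizon repeatedly. At each level, the previous model provides a slower solver, which is used to build a new model.

> **Algorithm 1: Calibrated Evaluation (one level)**
>
> **Input:** products with $A=\gamma P$, and a solver obtained from the previous level.
>
> **Features:** Compute value functions of random rewards. Repeat, increasing the relative reward scale at states where the features are far from low-dimensional.
>
> **Model:** Draw independent sparse approximations of $A$, calibrate each on the features, and let $\hat A$ be their average.
>
> **Estimation:** Iterate $V\leftarrow V+(I-\hat A)^{-1}(r+AV-V)$.

The last step is the doubly robust estimator (1), with the density taken from the model, applied to all initial states simultaneously. Appendix B gives the details.

## 6 Related Work

**Off-Policy Value Evaluation.** Doubly robust estimators were developed for trajectories by Jiang and Li (2016), and for state densities by Tang et al. (2019) and Kallus and Uehara (2019). Later work learns the two inputs from function classes (Uehara et al., 2021; van der Laan and Kallus, 2026). That literature studies sample complexity. We study bias and computation, and claim no reduction in the samples needed to estimate the moments.

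**Model Error and Value Equivalence.** The simulation lemma (Kearns and Singh, 2002) loses a power of $H$. O'Cinneide (1993) bounds the effect of relative errors on a stationary distribution by $O(n\delta)$, which is the analogue of our case $k=0$. Matching a model on selected functions is the idea behind value-aware learning (Farahmand et al., 2017), value equivalence (Grimm et al., 2020), and locally consistent approximation of diffusions (Kushner and Dupuis, 2001). Rakhsha et al. (2022, 2024) use approximate and moment-corrected models to accelerate value iteration, with rates that depend on the model error. Our results determine how many moments are needed for an arbitrary chain.

**Maximum Principles.** The exponent $1/(k+1)$ and the use of subdifferential volumes come from the Aleksandrov maximum principle, whose discrete form is due to Kuo and Trudinger (1990). Theorem 4 allows any ambient dimension and needs no ellipticity. It is related in spirit to bounds on the martingale dimension of fractals (Hino, 2013). The transport potential is that of Aurenhammer et al. (1998).

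**Linear System Solvers.** Methods whose iterates stay in the span of earlier iterates and backups need order $H$ steps (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). Our queries leave that span. For general linear systems, algorithms without the transpose need $\Omega(n)$ products (Dereziński et al., 2026). Explicit Markov chains can be solved in time almost linear in their number of transitions (Cohen et al., 2017; Ahmadinejad et al., 2019), and we borrow the continuation and rescaling scheme of the latter paper. Jambulapati et al. (2023) recover structured preconditioners for symmetric matrices. Our sampler combines Cauchy sketches (Indyk, 2006; Sohler and Woodruff, 2011), precision sampling (Andoni et al., 2011), and survey calibration (Deville and Särndal, 1992).

## 7 Conclusion

In every finite Markov chain, relative errors compound through only logarithmically many directions per state. Calibrating $k$ moments leaves a worst-case amplification of $\min\{\sqrt H,n^{1/(k+1)}\}$, up to logarithms. Suitable moments can be found from either the value operator or the density operator. The powers of the logarithm in Theorem 5 are large and unoptimized, so a practical version remains open. So does replacing $\log n$ by the complexity of a function class.

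## References

- A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019. arXiv:1810.02348.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.
- J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.
- A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. Operations Research, 2023.
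- C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
- M. Hino. Upper estimate of martingale dimension for self-similar fractals. Probability Theory and Related Fields, 2013.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
- N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
- N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850, 2019.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- H.-J. Kuo, N. Trudinger. Linear elliptic difference inequalities with random coefficients. Mathematics of Computation, 1990.
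- H. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, 2001.
- J. Lee, E. Ryu. Accelerating value iteration with anchoring. NeurIPS, 2023.
- Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numerische Mathematik, 1993.
- A. Rakhsha, A. Wang, M. Ghavamzadeh, A. Farahmand. Operator splitting value iteration. NeurIPS, 2022.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh, A. Farahmand. Maximum entropy model correction in reinforcement learning. ICLR, 2024.
- C. Sohler, D. Woodruff. Subspace embeddings for the L1-norm with applications. STOC, 2011.
- Z. Tang, Y. Feng, L. Li, D. Zhou, Q. Liu. Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv:1910.07186, 2019.
- M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, T. Xie. Finite sample analysis of minimax offline reinforcement learning. arXiv:2102.02981, 2021.
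- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

# Appendix

## A Proof

### A.1 Proof of Theorem 4

**Lemma 6.** *Let $y_1,\dots,y_N\in\mathbb R^m$ be distinct, and put $\tau=3(2N)^{1/(k+1)}$ and $\lambda=\sqrt{2\ln N}$. There are numbers $\phi_a$, vectors $\theta_a$ with $\|\theta_a\|\le\lambda$, and subspaces $W_a$ of dimension at most $k$, such that for all $a,j$,*
$$\mathrm{dist}(y_j-y_a,W_a)\le\tau B_{aj},\qquad B_{aj}:=\phi_j-\phi_a-\langle\theta_a,y_j-y_a\rangle .$$

*Proof.* Let $\theta$ be a standard Gaussian vector, and consider the convex function
$$\phi\mapsto\mathbb E\max_a\big(\langle\theta,y_a\rangle-\phi_a\big)+\frac1N\sum_a\phi_a .$$
It is invariant under adding a constant to $\phi$. On $\{\sum_a\phi_a=0\}$ it is at least $\max_a(-\phi_a)$, so it has a minimizer. It is differentiable because ties have probability zero. At the minimizer, each cell
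$$\Gamma_a=\{\theta:\ \phi_j-\phi_a-\langle\theta,y_j-y_a\rangle\ge0\ \text{ for all }j\}$$
therefore has probability $1/N$.

Put $\theta_a=\mathbb E[\theta\mid\Gamma_a]$, so that $B_{aj}\ge0$. For a unit vector $v$ and $t>0$, Jensen's inequality gives $e^{t\langle\theta_a,v\rangle}\le Ne^{t^2/2}$. Hence $\|\theta_a\|\le\lambda$.

Fix $a$ and start with $W_a=\{0\}$. While some $j$ violates the claimed inequality, add $y_j-y_a$ to $W_a$. Suppose this happens $p=k+1$ times, with indices $j_i$ and distances $h_i>\tau B_{aj_i}$ to the preceding span. Define
$$\xi_i=\big(\phi_{j_i}-\phi_a-\langle\theta,y_{j_i}-y_a\rangle\big)/h_i .$$
By Gram–Schmidt, the Gaussian vector $\xi\in\mathbb R^p$ has covariance of determinant one. Its density is thus at most $(2\pi)^{-p/2}$.

Conditionally on $\Gamma_a$, each $\xi_i$ is nonnegative with mean below $1/\tau$. By Markov's inequality, $\xi$ lies in the simplex $\{\xi\ge0,\ \sum_i\xi_i\le2p/\tau\}$ with unconditional probability at least $1/(2N)$. The simplex has volume $(2p/\tau)^p/p!\le(2e/\tau)^p$. So
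$$\frac1{2N}\le\Big(\frac{2e}{\tau\sqrt{2\pi}}\Big)^p<\Big(\frac3\tau\Big)^p=\frac1{2N},$$
a contradiction. ∎

*Proof of Theorem 4.* Add a terminal state $o$ with $F(o)=0$, and send to it the missing mass of each row of $A$. Apply Lemma 6 to the $N\le n+1$ distinct values of $F$. Index the resulting objects by states, and normalize $\phi_o=0$.

Averaging the lemma's inequality over the next state gives
$$\mathrm{res}(s)\le\tau\big[(A\phi)(s)-\phi_s+\langle\theta_s,F(s)-(AF)(s)\rangle\big]\le\tau\big[\lambda b-(I-A)\phi\big](s).$$
Since $G\ge0$, we obtain $G\,\mathrm{res}\le\tau(\lambda Gb-\phi)$.

The inequality $B_{os}\ge0$ gives $-\phi_s\le\lambda\|F(s)\|$. The identity $F=G(I-A)F$ gives $\|F(s)\|\le(Gb)(s)$. Thus $G\,\mathrm{res}\le2\tau\lambda\,Gb\le K_0Gb$. ∎

### A.2 From Random Rewards to All Rewards

**Lemma 7.** *Let $C$ be an $n\times m$ matrix of independent standard Cauchy variables. Let $\alpha\in(0,1/2]$ and $\Lambda=2nm/\alpha$. Each statement below holds with probability at least $1-\alpha$.*

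*(a) Fix $J$ subspaces of $\mathbb R^n$ of dimension at most $p$, and suppose $m\ge\log_2(2J/\alpha)+p\log_2(1+4\Lambda)$. Then $\max|C_{ij}|\le\Lambda$, and $\|yC\|_\infty\ge\|y\|_1/2$ for every $y$ in these subspaces.*

*(b) For fixed $w\ge0$, we have $\sum_jw_j\|C_j\|_1\le(2m/\alpha)(1+\ln\Lambda)\sum_jw_j$.*

*Proof.* Since $\Pr(|C_{ij}|>t)\le1/t$, all entries are at most $\Lambda$ in absolute value except with probability $\alpha/2$.

For (a), take a $1/(2\Lambda)$-net of the unit $\ell_1$ sphere of each subspace, of size at most $(1+4\Lambda)^p$. For a net point $y$, the entries of $yC$ are independent standard Cauchy variables, so $\Pr(\|yC\|_\infty<1)=2^{-m}$. Take a union bound. Moving from a net point to a neighboring point changes $\|yC\|_\infty$ by at most $1/2$.

For (b), use $\mathbb E\min(|C_{ij}|,\Lambda)\le1+\ln\Lambda$ and Markov's inequality. ∎

**Lemma 8.** *Let $Y\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{n\times m}$ satisfy $\|xY\|_1\le4\|xF\|$ for every row vector $x$ with at most $k+2$ nonzero entries. Let $\dim W\le k$. Then every $x$ with $x\mathbf 1=0$ and $xF\perp W$ satisfies, for every $s$,*
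$$\|xY\|_1\le4\sum_j|x_j|\,\mathrm{dist}\big(F(j)-F(s),W\big).$$

*Proof.* The conditions on $x$ define a subspace of codimension at most $k+1$. Its intersection with a closed orthant containing $x$ is a pointed cone, whose extreme rays have at most $k+2$ nonzero entries. So $x=\sum_ix^i$, where the $x^i$ are sparse, satisfy the same conditions, and have $\sum_i|x^i|=|x|$.

Let $\Pi$ be the projection onto $W^\perp$. Then $x^iF=\sum_jx^i_j\,\Pi(F(j)-F(s))$. Apply the hypothesis to each $x^i$ and sum. ∎

For $Y=GD_u$, the vectors $xY$ with $x$ as in the hypothesis lie in at most $n^{k+2}$ subspaces of dimension at most $k+2$. Lemma 7(a) therefore gives the hypothesis for
$$F=GD_u(C+C')\qquad\text{whenever }\max|C'_{ij}|\le1/4 . \tag{3}$$
For $k\le\lceil\log_2n\rceil$ and constant $\alpha$, some $m=O(\log^2n)$ suffices.

### A.3 Proof of Theorem 1

We may assume $k\le\lceil\log_2n\rceil$. Let $A=\gamma P$. For $u>0$, define
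$$\sigma_s(u)=\inf_{g_1,\dots,g_k}\ \max\big\{\|xGD_u\|_1:\ |x|\le A_s,\ x\mathbf1=0,\ xg_1=\dots=xg_k=0\big\}.$$
Each maximum is $H$-Lipschitz in $u$ for the supremum norm, so $\sigma$ is continuous.

*Step 1: an average bound.* Fix $u$ and a state $s_0$. Choose $C$ satisfying both parts of Lemma 7, with $\alpha=1/4$ and $w_j=G(s_0,j)u_j$. Apply Theorem 4 to $F=GD_uC$. At state $s$, take as test functions the coordinates of the projection of $F$ onto $W_s$.

Lemma 8 gives $\sigma(u)\le4\,\mathrm{res}$. Also $b(s)\le u_s\|C_s\|_1$. So (2) and Lemma 7(b) give $(G\sigma(u))(s_0)\le\beta\,(Gu)(s_0)$, where
$$\beta=32K_0\,m\,(1+\ln(8nm))=O(n^{1/(k+1)}\log^{7/2}n).$$
Since $\sigma(u)$ does not depend on $s_0$, we have $G\sigma(u)\le\beta Gu$ for every $u>0$.

*Step 2: a pointwise bound.* The set $\{u\ge\mathbf1:\ Gu\le2H\mathbf1\}$ is nonempty, convex and compact. By Step 1, it is mapped into itself by $u\mapsto\mathbf1+\sigma(u)/(2\beta)$. Brouwer's theorem gives a fixed point $u$, and there $\sigma_s(u)<2\beta u_s$. For each $s$, choose test functions whose maximum is at most $2\beta u_s$. This is our $k$-test.

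*Step 3: the bias.* Set $K=8\beta$. For a calibrated $\delta$-accurate model, let $\Delta=\gamma(\hat P-P)G$. Step 2 gives $\|D_u^{-1}\Delta D_u\|_\infty\le K\delta/4$.

Suppose $K\delta\le2$. Then $\Sigma=\Delta(I-\Delta)^{-1}$ satisfies $\|D_u^{-1}\Sigma D_u\|_\infty\le K\delta/2$. From $I-\gamma\hat P=(I-\Delta)(I-\gamma P)$ we get
$$\hat d-d=d\Sigma,\qquad\hat V-r-\gamma P\hat V=\Sigma r .$$
Hence $\hat R-R=d\Sigma r$, and by (1), $R_{\rm DR}-R=-d\Sigma^2r$. Since $|r|\le u$ and $d\,u\le2$, these are at most $K\delta$ and $K^2\delta^2/2$ in absolute value. If $K\delta>2$, the bound $|\hat R-R|\le K\delta$ is trivial.

*Step 4: the $\sqrt{2H}$ bound.* Stop both chains at an independent geometric time, so that the last states have laws $\hat d$ and $d$. The expected number of transitions is below $H$. Each contributes at most $\mathrm{KL}(\hat P_s\|P_s)\le\chi^2(\hat P_s\|P_s)\le\delta^2$ to the relative entropy. Pinsker's inequality gives $\|\hat d-d\|_1\le\delta\sqrt{2H}$. ∎

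### A.4 Proof of Theorem 2

Let $p=k+1$ and $\omega=2\pi/L$. Use the states $\mathbb Z_L^p$, padded with unreachable absorbing states. Let $\mu_0$ be uniform on $\mathbb Z_L^p$, and let the chain move from $s$ to $s+\epsilon$ with $\epsilon$ uniform on $\{\pm1\}^p$. Then $d=\mu_0$.

Given a $k$-test, let $\Pi_s$ be the orthogonal projection of $\mathbb R^p$ onto the complement of the $k$ vectors $\mathbb E_\epsilon[g_{s,a}(s+\epsilon)\,\epsilon]$. Its trace is at least one.

For $i\le p$ and $\varphi\in\{0,\pi/2\}$, take $r(s)=\cos(\omega s_i-\varphi)$. Then $V=r/(1-\gamma\cos\omega)$. So $V(s+\epsilon)$ equals a function of $s$ plus $a(s)\epsilon_i$, where
$$|a(s)|=\frac{\sin\omega\,|\sin(\omega s_i-\varphi)|}{1-\gamma\cos\omega}\ge\frac{4L}{21}\,|\sin(\omega s_i-\varphi)| .$$
We used $\sin\omega\ge4/L$ and $1-\gamma\cos\omega\le(1+2\pi^2)/L^2$. Define
$$\hat P(s,s+\epsilon)=2^{-p}\Big(1+\delta\,\mathrm{sgn}(a(s))\,(\Pi_s\epsilon)_i/\sqrt p\Big).$$
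For $\delta\le1$, this model is stochastic, $\delta$-accurate and calibrated. Moreover,
$$\frac{\hat R-R}{\delta}=\frac{\gamma}{\delta}\,\hat d\,(\hat P-P)V=\frac{\gamma}{\sqrt p}\sum_s\hat d(s)\,|a(s)|\,(\Pi_s)_{ii}.$$
As $\delta\to0$, we have $\hat d\to d$. Average the limit over the $2p$ pairs $(i,\varphi)$, using $|\sin|+|\cos|\ge1$ and $\gamma\ge15/16$. The average is at least $\frac{15}{16}\cdot\frac{2L}{21}\,p^{-3/2}>\frac{L}{12}\,p^{-3/2}$. Some pair therefore works for all small $\delta$. ∎

### A.5 Proof of Theorem 3

Take $k=\lceil\log_2n\rceil$ and $F=GC$. Apply both parts of Lemma 7 with $\alpha=1/20$ and $w=d$.

A model as in the theorem satisfies $(I-\gamma\hat P)F=C$, so $\hat PF=PF$. It also satisfies $\hat d\,c=d\,c$. Let $\widehat{\mathrm{res}}$ be the remainder in Theorem 4 for the matrix $\gamma\hat P$.

Since $|\hat P-P|\le2\delta\hat P$, Lemma 8 gives $\|\gamma(\hat P_s-P_s)G\|_1\le8\delta\,\widehat{\mathrm{res}}(s)$. Using $\hat d-d=\hat d\,\gamma(\hat P-P)G$ and then (2),
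$$\|\hat d-d\|_1\le8\delta\,\hat d\,\widehat{\mathrm{res}}\le8\delta K_0\,\hat d\,c=8\delta K_0\,d\,c=O(\delta\log^{7/2}n).\qquad∎$$

## B Proof of Theorem 5

A *solver* for a matrix $M$ takes $f$ and $\varepsilon$ and returns $x$ with $\|f-Mx\|_\infty\le\varepsilon\|f\|_\infty$.

Put $\kappa=8nH$, $\ell=\lceil\log_2(n\kappa)\rceil$ and $\alpha=1/(10\ell^3)$. In B.1–B.4, $A$ is a nonnegative matrix with row sums at most $1-1/\kappa$, and $G=(I-A)^{-1}$. We are given products $v\mapsto Av$ and a solver for $I-A$. Apart from these calls, the construction of the model uses $n\,\mathrm{poly}(\ell)$ operations.

### B.1 Measuring the Rows

Let $\Psi$ be an $n\times D$ matrix with rows $\psi(j)$, where $D\le\mathrm{poly}(\ell)$. Define $N_s(\theta)=\sum_jA(s,j)\,|\langle\psi(j),\theta\rangle|$.

**Lemma 9.** *With $\mathrm{poly}(\ell)$ products, we can compute positive semidefinite matrices $R_s$ such that, with probability at least $1-\alpha$,*
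$$\|R_s\theta\|\le N_s(\theta)\le B\|R_s\theta\|\quad\text{for all }s,\theta,\qquad 1\le B\le\mathrm{poly}(\ell).$$

*Proof.* For a row $s$, put $y(\theta)_j=A(s,j)\langle\psi(j),\theta\rangle$. Draw $q=\lceil\log_2(2n/\alpha)\rceil$ independent Cauchy matrices $C^i$ with $\mathrm{poly}(\ell)$ columns, and set $S_i\theta=y(\theta)C^i$. One product computes a given entry of $S_i$ for all rows at once. By Lemma 7(a), except with probability $\alpha/2$, we have $\|S_i\theta\|\ge N_s(\theta)/2$ for all $s,i,\theta$.

Take an Auerbach basis of $\{y(\theta)\}\subseteq\ell_1^n$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $w$ be the sum of their absolute values. Then $|y(\theta)_j|\le w_jN_s(\theta)$ and $\sum_jw_j\le D$. By Lemma 7(b), each $S_i$ satisfies $\|S_i\theta\|\le B_0N_s(\theta)$ for all $\theta$ with probability at least $1/2$, where $B_0=\mathrm{poly}(\ell)$. Except with probability $\alpha/2$, every row has such an $i$.

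The quadratic form $Q(\theta)=\min\{\sum_i\|S_i\theta_i\|^2:\sum_i\theta_i=\theta\}$ then satisfies $N_s^2/(4q)\le Q\le B_0^2N_s^2$. Take $R_s=Q^{1/2}/B_0$. ∎

For $x$ supported on the support of $A_s$, define
$$\|x\|_s=\sum_j\lambda_{sj}|x_j|,\qquad\lambda_{sj}=\sup\{|\langle\psi(j),\theta\rangle|:\ N_s(\theta)\le1\}.$$

### B.2 Finding the Features

The next lemma replaces the use of Brouwer's theorem by an iteration.

**Lemma 10.** *With $\mathrm{poly}(\ell)$ products and solver calls of accuracy $2^{-O(\ell)}$, we can compute weights $u$ and a matrix $\Psi$ with $\mathrm{poly}(\ell)$ columns, including $\mathbf1$. With probability at least $1-3\ell\alpha$, they satisfy $1\le u\le2n\kappa$ and*
$$\|xGD_u\|_1\le\beta_2\,u(s)\,\|x\|_s,\qquad\beta_2=\mathrm{poly}(\ell), \tag{4}$$
*for every $s$ and every $x$ supported on the support of $A_s$ with $x\Psi=0$.*

*Proof.* Let $k=\lceil\log_2n\rceil$ and $\bar d=\mathbf1^\top G$. Then $\bar d\ge1$ entrywise and $\bar d\,\mathbf1\le n\kappa$. Start from $u_0=\mathbf1$, and do the following for $i=0,\dots,\ell-1$.

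Draw a Cauchy matrix with $m=\mathrm{poly}(\ell)$ columns, and use the solver to compute $F_i$ of the form (3) with weights $u_i$. By Theorem 4 and Lemma 7(b), its remainder satisfies $\bar d\,\mathrm{res}\le\beta_1\,\bar d\,u_i$, for a known $\beta_1=\mathrm{poly}(\ell)$.

Apply Lemma 9 to $(\mathbf1,F_i)$, and substitute $\theta=(-\langle v,F_i(s)\rangle,v)$. This gives matrices $R'_s$ with
$$\|R'_sv\|\le\sum_jA(s,j)\,|\langle v,F_i(j)-F_i(s)\rangle|\le B\|R'_sv\| . \tag{5}$$
Let $\sigma_i(s)$ be the $(k+1)$st largest singular value of $R'_s$. For unit $v\perp W_s$, the middle term of (5) is at most $\mathrm{res}(s)$. The Courant–Fischer theorem then gives $\sigma_i\le\mathrm{res}$. Set
$$u_{i+1}=u_i/4+\sigma_i/(4\beta_1).$$

Each round uses three events of failure probability at most $\alpha$. When all hold, $\bar d\,u_{i+1}\le\bar d\,u_i/2$. Hence $4^{-i}\le u_i\le2^{-i}n\kappa$, so solver accuracy $2^{-O(\ell)}$ suffices for (3). Also $u_\ell\le\mathbf1=u_0$.

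Put $u=\sum_{i<\ell}u_i$ and $\Psi=(\mathbf1,F_0,\dots,F_{\ell-1})$. Then
$$\sum_{i<\ell}\sigma_i\le4\beta_1\sum_{i=1}^{\ell}u_i\le4\beta_1u .$$
Let $v_1,\dots,v_m$ be the right singular vectors of $R'_s$, in decreasing order of singular value. Lemma 8, with $W$ spanned by the first $k$, gives
$$\|xGD_{u_i}\|_1\le4\sum_{a>k}\sum_j|x_j|\,|\langle v_a,F_i(j)-F_i(s)\rangle|\le4mB\,\sigma_i(s)\,\|x\|_s .$$
The last step uses (5) and the definition of $\lambda_{sj}$. Summing over $i$ proves (4) with $\beta_2=16mB\beta_1$. ∎

### B.3 Calibrated Sampling

**Lemma 11.** *Suppose $\Psi$ contains the column $\mathbf1$, and matrices $R_s$ as in Lemma 9 are given. For $\eta\in(0,1)$, we can draw a random matrix $X$ with $\mathrm{poly}(\ell/\eta)$ products and $n\,\mathrm{poly}(\ell/\eta)$ operations. There is an event $\Omega$ of probability at least $1-\eta$ such that, for every $s$:*

*(a) On $\Omega$, the row $X_s$ is nonnegative and has $\mathrm{poly}(\ell/\eta)$ nonzero entries, all in the support of $A_s$. It satisfies $X_s\Psi=A_s\Psi$ and $\|X_s-A_s\|_s\le5DB$.*

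*(b) $\|\mathbb E[(X_s-A_s)\mathbf1_\Omega]\|_s\le\eta$.*

*Proof.* All rows share the same randomness and the same products. We analyze one nonzero row $p=A_s$. Put
$$B_1=DB,\qquad\zeta=\frac{\eta}{150DB_1^3},\qquad\Lambda=\ln\frac{nB_1}{\eta},\qquad\tau=\frac{\zeta^2}{c_0\Lambda},$$
where $c_0$ is a large absolute constant. Let $\Omega$ be the intersection, over all rows, of the concentration events below. Each fails with probability $e^{-c_1\Lambda}$, where $c_1$ can be made any constant. We may thus assume $\Pr(\Omega^c)\le\eta/(2nB_1)$.

*Step 1: normalization.* Let $R_s^+$ be the pseudoinverse, and put
$$z_j=R_s^+\psi(j)/B_1,\qquad\nu_j=\|z_j\|,\qquad q_j=p_j\nu_j .$$
For $j$ in the support of $p$, the nonzero vector $\psi(j)$ is orthogonal to $\ker N_s=\ker R_s$. So it lies in the range of $R_s$, and $\nu_j>0$. Lemma 9 gives
$$\sum_jq_j\le1,\qquad\lambda_{sj}\le B_1\nu_j,\qquad\sum_jp_j|\langle z_j,\theta\rangle|\ge\frac{\|\theta\|}{B_1}\ \text{ on the range of }R_s. \tag{6}$$
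For the first inequality, bound $\nu_j$ by $\|z_j\|_1$ and apply the lemma to each column of $R_s^+$.

*Step 2: an ideal sample.* Draw independent uniform $U_j\in(0,1]$, and let $y_j=q_j/U_j$. Define $X^*$ to be zero off the support, and on it by
$$\nu_jX^*_j=\max(\tau,q_j)\,\mathbf1\{y_j\ge\tau\}.$$
Then $\mathbb EX^*=p$. The variables $\nu_j(X^*_j-p_j)$ are independent, are bounded by $\tau$, and have total variance at most $\tau$. For fixed $c_j\in[-1,1]$, Bernstein's inequality gives
$$\Big|\sum_j\nu_j(X_j^*-p_j)c_j\Big|\le\zeta \tag{7}$$
except with probability $2e^{-\zeta^2/(3\tau)}$. We require (7) for $c_j=1$, for each entry of $z_j/\nu_j$, and for each entry of $z_jz_j^\top/\nu_j^2$. In particular, at most $2/\tau$ indices have $y_j\ge\tau$.

Call $j$ *borderline* if $|y_j-\tau|\le\zeta\tau$. This has probability at most $3\zeta q_j/\tau$. By a Chernoff bound, there are at most $6\zeta/\tau$ borderline indices, except with probability $e^{-\zeta/\tau}$.

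Finally, $\mathbb E\sum_j\min(y_j,1)=\sum_jq_j(1+\ln(1/q_j))\le1+\ln(n+1)$. Another Chernoff bound gives $\sum_j\min(y_j,1)\le S_0$ for some $S_0=O(\Lambda)$.

*Step 3: recovery from products.* Hash the indices independently into $\lceil10S_0/(\zeta\tau)\rceil$ buckets. For each bucket, compute $\sum_jp_jz_j/U_j$ over its members. This takes $D$ products, followed by multiplication with $R_s^+/B_1$. For each binary digit of the index, also compute the sums over the two halves of the bucket defined by that digit.

Fix $j$ and condition on $U$. By Markov's inequality applied to the values $\min(y_i,1)$, the other members $i$ of its bucket satisfy $\sum y_i\le\zeta\tau$ with probability at least $9/10$. In that case, the norm of the bucket sum is within $\zeta\tau$ of $y_j$. If also $y_j\ge\tau/2$, the half containing $j$ always has the larger norm, which reveals the digits of $j$.

Repeat the hashing $O(\Lambda)$ times, decode one candidate from each bucket, and take medians. This gives a short list containing every $j$ with $y_j\ge\tau/2$, and estimates with $|\hat y_j-y_j|\le\zeta\tau$. For listed $j$ with $\hat y_j\ge\tau$, set $\nu_j\tilde X_j=\max(\tau,U_j\hat y_j)$. Such $j$ lie in the support of $p$. Set the other entries of $\tilde X$ to zero.

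In the sum below, a borderline index contributes at most $2\tau$. Any other index contributes at most $\zeta\tau$, and only if $y_j\ge\tau$. Therefore
$$\sum_j\nu_j|\tilde X_j-X^*_j|\le14\zeta .$$
Thus (7) holds for $\tilde X$ with $15\zeta$ in place of $\zeta$, and $\sum_j\nu_j\tilde X_j\le2$.

*Step 4: calibration.* Put
$$g=\sum_j(p_j-\tilde X_j)z_j,\qquad Q=\sum_j\tilde X_j\,z_jz_j^\top/\nu_j .$$
The vector $g$ is computable from $A\Psi$, and $\|g\|\le15D\zeta$. By (6) and Cauchy–Schwarz, $\sum_jp_jz_jz_j^\top/\nu_j\succeq B_1^{-2}I$ on the range of $R_s$. The matrix $Q$ differs from it by at most $15D\zeta$ in operator norm, so $Q\succeq B_1^{-2}I/2$ there.

Let $\theta=Q^+g$, so that $\|\theta\|\le30DB_1^2\zeta\le1$. Output
$$X_j=\tilde X_j\big(1+\langle z_j,\theta\rangle/\nu_j\big).$$
Then $X\ge0$ and $\sum_jX_jz_j=\sum_jp_jz_j$. Multiplying by $B_1R_s$ gives $X\Psi=p\Psi$. Also $\sum_j\nu_j(X_j+p_j)\le5$. With (6), this proves (a).

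For (b), write
$$\mathbb E[(X-p)\mathbf1_\Omega]=\mathbb E[(X-X^*)\mathbf1_\Omega]-\mathbb E[(X^*-p)\mathbf1_{\Omega^c}].$$
In the norm $\sum_j\nu_j|x_j|$, the first term is at most $14\zeta+2\cdot30DB_1^2\zeta\le\eta/(2B_1)$. The second is at most $n\tau\Pr(\Omega^c)\le\eta/(2B_1)$. Apply (6). ∎

### B.4 Averaging the Samples

The average of the samples need not have small error in norm. We show instead that the powers of its error decay.

**Lemma 12.** *Let $E_1,\dots,E_M$ be independent, identically distributed $n\times n$ matrices with $\|E_1\|_\infty\le b$ and $\|\mathbb EE_1\|_\infty\le1/64$, where $b\ge1$. Let $t=\lceil\log_4(n^2/\alpha)\rceil$ and $M\ge128^2e\,b^2t$. With probability at least $1-\alpha$, their average satisfies $\|\bar E^i\|_\infty\le(n^2/\alpha)4^{-i}$ for all $i\ge0$.*

*Proof.* Write $\bar E=\mathbb EE_1+Z$, where $Z$ is an average of $M$ independent centered matrices of norm at most $2b$. For $i\le t$, expand $\bar E^i$ into words, and consider a word with $q\ge1$ factors $Z$.

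The square of one of its entries is an average over $2q$ sample indices. A term has mean zero if some index occurs exactly once. The remaining terms use at most $q$ distinct indices, so their proportion is at most $\binom Mq(q/M)^{2q}\le(et/M)^q$. The entry therefore has $L^2$ norm at most $64^{-(i-q)}(2b\sqrt{et/M})^q\le64^{-i}$. The same bound is immediate for $q=0$.

Summing over words and entries gives $\mathbb E\|\bar E^i\|_\infty\le n^232^{-i}$. By Markov's inequality, with probability at least $1-\alpha$, we have $\|\bar E^i\|_\infty\le(n^2/\alpha)16^{-i}$ for all $i\le t$. Then $\|\bar E^t\|_\infty\le4^{-t}$, and submultiplicativity finishes the proof. ∎

*The model.* Take $\Psi$ and $u$ from Lemma 10, apply Lemma 9 to $\Psi$, and condition on their success. Let $b=5DB\beta_2$, choose $M$ as in Lemma 12, and set $\eta=\min\{1/(64\beta_2),\alpha/M\}$. Both $M$ and $1/\eta$ are $\mathrm{poly}(\ell)$.

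Draw $M$ independent samples $X^l$ from Lemma 11, and let $\hat A$ be their average. Put
$$E_l=D_u^{-1}(X^l-A)\,GD_u\,\mathbf1_{\Omega_l}.$$
The rows of $(X^l-A)\mathbf1_{\Omega_l}$ and their expectations annihilate $\Psi$ and are supported as (4) requires. So (4) and Lemma 11 verify the hypotheses of Lemma 12.

The total failure probability is at most $(3\ell+3)\alpha\le\ell^{-2}$. Outside this event, $\hat A$ is nonnegative, has $\mathrm{poly}(\ell)$ entries per row, and has the same row sums as $A$. Moreover, $\Delta=(\hat A-A)G$ satisfies
$$\|\Delta^i\|_\infty\le2^{O(\ell)}4^{-i}\quad\text{for all }i\ge0. \tag{8}$$

*The fast solver.* Define $\|f\|_*=\sup_{i\ge0}4^i\|\Delta^if\|_\infty$. By (8), this norm is within a factor $2^{O(\ell)}$ of $\|f\|_\infty$. Also $\|\Delta f\|_*\le\|f\|_*/4$.

Given the current residual $f$, find $y$ with $(I-\hat A)y=f+f'$ and $\|f'\|_*\le\|f\|_*/8$. Relative accuracy $2^{-O(\ell)}$ suffices for this. Add $y$ to the iterate. The new residual is
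$$f-(I-A)y=f-(I-\Delta)^{-1}(f+f'),$$
whose norm is at most $(\frac13+\frac16)\|f\|_*=\|f\|_*/2$. Each step costs one product with $A$. We thus have a solver for $I-A$ that uses $O(\ell+\log(1/\varepsilon))$ products and never calls the original solver.

The systems in $I-\hat A$ are explicit and need no backups. For their running time we use Theorem 2 of Ahmadinejad et al. (2019). It applies to a nonnegative $\hat A$ with $N$ nonzero entries and spectral radius below one, when the $\ell_1$ and $\ell_\infty$ operator norms of $(I-\hat A)^{-1}$ are at most $\kappa'$. In time $(N+n)^{1+o(1)}\mathrm{polylog}(\kappa'/\varepsilon)$, it gives, with high probability, a solution whose expected relative Euclidean residual is at most $\varepsilon$. Here $N=n\,\mathrm{poly}(\ell)$ and $\kappa'=n\kappa$. We check the residual and repeat if necessary.

### B.5 Increasing the Horizon

If $\gamma\le1/2$, fixed point iteration already proves the theorem. Otherwise, let $T=P$ for value backups and $T=P^\top$ for density backups. Write $\|\cdot\|_T$ for the $\ell_\infty$ norm in the first case and the $\ell_1$ norm in the second. For $\xi\in[1/H,1]$, put $M_\xi=(1+\xi)I-T$. Then $\|M_\xi^{-1}\|_T\le1/\xi$.

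Call a solver *fast* if it uses $O(\ell+\log(1/\varepsilon))$ backups. Fixed point iteration is a fast solver for $M_1$. Suppose we have a fast solver for $M_{\xi'}$, and let $\xi\in[\xi'/2,\xi']$.

Given a residual $f$, use that solver with accuracy $1/(8n)$ to find $y$ with $\|f-M_{\xi'}y\|_T\le\|f\|_T/8$. Then
$$\|f-M_\xi y\|_T\le\|f\|_T/8+(\xi'-\xi)\|y\|_T\le\tfrac{11}{16}\|f\|_T .$$
Iterating gives a solver for $M_\xi$ that uses $O(\ell(\ell+\log(1/\varepsilon)))$ backups.

Use it to find $h$ with $1/2\le M_\xi h\le3/2$. Since $M_\xi^{-1}\ge I/2$ entrywise, we have $1/4\le h\le2nH$. The matrix
$$A=D_h^{-1}TD_h/(1+\xi)$$
is nonnegative, and its row sums are $1-(M_\xi h)_s/((1+\xi)h_s)\le1-1/\kappa$. A product with $A$ is one backup. Solvers for $M_\xi$ and $I-A$ convert into each other by rescaling, which changes the accuracy by a factor of at most $8nH$.

Sections B.1–B.4 now produce a fast solver for $M_\xi$, using $\mathrm{poly}(\ell)$ backups and failing with probability at most $\ell^{-2}$. The new solver does not call the old one, so costs do not multiply across levels.

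After at most $\ell$ levels we reach $\xi=(1-\gamma)/\gamma$, where $\gamma M_\xi=I-\gamma T$. The total failure probability is at most $1/\ell\le1/3$. For $T=P$, the final solver is the one claimed. For $T=P^\top$, apply it to $(1-\gamma)\mu_0^\top$ with accuracy $\varepsilon/n$. The residual then has $\ell_1$ norm at most $(1-\gamma)\varepsilon$, so $\|d'-d\|_1\le\varepsilon$. ∎
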